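# Optimally Fast Frames: The Exact Number of Additions for a Prescribed Diagonal Frame Operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse frames were introduced to make frame measurements cheap, and Spectral Tetris is known to produce the sparsest unit norm frames with a diagonal frame operator whose eigenvalues are at least two. Sparsity, however, measures the cost of only one algorithm. In this paper we minimize the number of additions over all linear algorithms, with no restriction on coefficients, depth or memory. We treat real and complex frames in dimension $n$ with arbitrary prescribed positive norms and an arbitrary prescribed diagonal frame operator. Whenever such frames exist, the minimum is exactly $2(n-\mu)$, where $\mu$ is the largest number of blocks into which the data can be split. For unit norm tight frames of $N\ge n$ vectors it is $2(n-\gcd(N,n))$. The lower bound comes from a general theorem: a matrix with $n$ orthogonal columns that is not a direct sum requires at least $2n-2$ additions. Finally, we prove a dimension-free stability version of this theorem, which determines the cost per coordinate of nearly unit norm, nearly tight frames as the error tends to zero.

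## 1 Introduction

To analyze a signal $x$ with a frame $(\varphi_j)_{j=1}^N$, one has to compute the $N$ measurements $\langle x,\varphi_j\rangle$. Applications often dictate the frame operator and the norms of the frame vectors, and leave the frame itself to the designer. The designer then wants to know how cheap the measurements can be made.

Casazza, Heinecke, Krahmer and Kutyniok [7] approached this question by counting non-zero entries. They studied unit norm frames for $\mathbb R^n$ with diagonal frame operator and eigenvalues at least two. They proved that such a frame has at least $N+2(n-\mu)$ non-zero entries, where $\mu$ is a block number of the spectrum, and that the Spectral Tetris construction, which originates in [5], attains this bound. Evaluating the inner products one at a time therefore takes at least $2(n-\mu)$ additions.

This leaves three matters open. First, an algorithm may reuse intermediate results, as the fast Fourier transform does, so a dense frame might be cheaper than the sparsest one.

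Second, eigenvalues below two are excluded, and here sparsity deteriorates. For coprime $n<N<2n$, the complex tight frames of [4] have at least $N^2/(N-n+1)$ non-zero entries. By a theorem of Cheon and Shader [9], every real unit norm tight frame with $N=n+1$ has at least $N\log_2N$ of them. The version of Spectral Tetris for unequal norms [6] covers only part of the feasible data.

Third, the bound concerns exact frames, and allowing a small error might save a great deal. Small eigenvalues and perturbations are both listed as open directions in [7]. In this paper we address all three matters, taking as the cost the number of additions needed by the best algorithm.

### 1.1 Main Contribution

Our main result, Theorem 4.6, states that the least number of additions is exactly $2(n-\mu)$. It holds over $\mathbb R$ and $\mathbb C$, for every feasible choice of positive eigenvalues and norms, with $\mu$ suitably extended. We assume that the frame operator is diagonal, that is, the signal is given in an eigenbasis. For tight frames this is no restriction.

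The upper bound is an operation count for a classical construction by plane rotations [12, 8, 10]. The new part is the lower bound, Theorem 4.5, which holds for arbitrary linear circuits. The well-known lower bounds for orthogonal transforms restrict either the size of the coefficients, as in Morgenstern's work [14], or the conditioning of the intermediate steps, as in Ailon's [1]. Without such restrictions, connectivity of the circuit gives only $n-\mu$. We show that orthogonality forces the circuit to contain $n-\mu$ independent cycles as well.

Our second result, Theorem 5.1, is a stability theorem. It says that a matrix with nearly orthogonal columns and a small circuit is close to a direct sum of many blocks. Its constants depend neither on the dimension nor on the coefficients of the circuit.

### 1.2 Impact on Applications

*Matching a frame to a noise spectrum.* In the eigenbasis of the noise covariance, every feasible profile of eigenvalues and norms can be realized with fewer than two additions per signal coordinate. In particular, redundancy close to one carries no logarithmic penalty.

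*Approximate designs.* Suppose that the redundancy tends to an irrational number as the dimension grows. Then nearly two additions per coordinate are needed even if tightness and normalization are required only up to a small fixed error. At a rational redundancy with denominator $q$, the corresponding number is $2-2/q$.

### 1.3 Outline

Section 2 reviews the construction and counts its additions. Section 3 defines the complexity measure. Section 4 proves the lower bound and the main result, and Section 5 proves the stability theorem. Section 6 lists some open problems.

## 2 Frame Construction

### 2.1 Frames

Throughout, $\mathbb F$ is $\mathbb R$ or $\mathbb C$, and $e_1,\dots,e_n$ is the standard basis of $\mathbb F^n$. The *analysis matrix* of a sequence $(\varphi_j)_{j=1}^N$ in $\mathbb F^n$ is the $N\times n$ matrix $T$ with $(Tx)_j=\langle x,\varphi_j\rangle$. Its *frame operator* is $S=T^*T$. The sequence is a *frame* if $S$ is invertible, and the frame is *tight* if $S$ is a multiple of the identity. We write $\|\cdot\|_F$ for the Frobenius norm. The norm $\|f\|$ of a linear form is the Euclidean norm of its coefficient vector.

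Let $\lambda\in(0,\infty)^n$ and $a\in(0,\infty)^N$. We call $(\lambda,a)$ *admissible* if $N\ge n$ and $(\lambda_1,\dots,\lambda_n,0,\dots,0)$ majorizes $a$. This means that both vectors have the same sum, and that for each $t$ the $t$ largest entries of the first vector sum to at least as much as those of the second.

The eigenvalues of a Hermitian matrix majorize its diagonal, by Schur's theorem. Applied to $TT^*$, this shows that the eigenvalues of $S$ and the squared norms of a frame without zero vectors form an admissible pair.

### 2.2 The Rotation Algorithm

The converse is due to Horn [12]. The following algorithm is a form of the standard inductive proof; see [8, 10] for closely related algorithms.

> **Rotation algorithm**
>
> **Parameters:** An admissible pair $(\lambda,a)$ with $a_1\ge\dots\ge a_N$.
>
> **Algorithm:**
>
> 1. Start with the list of $N$ linear forms $\sqrt{\lambda_1}x_1,\dots,\sqrt{\lambda_n}x_n,0,\dots,0$.
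> 2. For $j=1,\dots,N-1$:
>    - Sort the list by decreasing norm, and pick consecutive entries $u,v$ with $\|u\|^2\ge a_j\ge\|v\|^2$.
>    - Pick $\theta$ with $\|u\|^2\cos^2\theta+\|v\|^2\sin^2\theta=a_j$.
>    - Set $y_j=u\cos\theta+v\sin\theta$.
>    - Replace the two entries $u,v$ by the single entry $u\sin\theta-v\cos\theta$.
> 3. Let $y_N$ be the remaining entry.
>
> **Output:** The real vectors $\varphi_j$ defined by $y_j(x)=\langle x,\varphi_j\rangle$.

**Proposition 2.1.** *The rotation algorithm produces a frame with $S=\operatorname{diag}(\lambda)$ and $\|\varphi_j\|^2=a_j$. Its steps evaluate $y_1(x),\dots,y_N(x)$ with at most $2(n-1)$ additions.*

*Proof.* Attach a set of coordinates to each entry of the list. Initially this is $\{i\}$ for $\sqrt{\lambda_i}x_i$ and the empty set for a zero form. A new entry receives the union of the two sets it replaces. These sets stay disjoint and contain the supports of the entries. Hence $u$ and $v$ are orthogonal, $\|y_j\|^2=a_j$, and the new entry has squared norm $\|u\|^2+\|v\|^2-a_j$.

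We claim that the squared norms in the list always majorize the unused values of $a$. Suppose that $\sigma_1\ge\dots\ge\sigma_M$ majorizes the unused values $a'_1\ge\dots\ge a'_M$, where $M\geq2$. Then $\sigma_1\ge a'_1\ge\sigma_M$, so $\sigma_s\ge a'_1\ge\sigma_{s+1}$ for some $s$. The new value $\sigma_s+\sigma_{s+1}-a'_1$ lies between $\sigma_{s+1}$ and $\sigma_s$. The sum of the $t$ largest values in the new list is at least $ta'_1$ if $t<s$, and it equals $\sigma_1+\dots+\sigma_{t+1}-a'_1$ if $t\ge s$. In both cases it is at least $a'_2+\dots+a'_{t+1}$, and the total sums agree. This proves the claim. Thus every step can be performed, and $\|y_N\|^2=a_N$.

Rotations preserve sums of squared moduli. Therefore $\sum_j|y_j(x)|^2=\sum_i\lambda_i|x_i|^2$, which means $S=\operatorname{diag}(\lambda)$.

A step needs two additions if both attached sets are non-empty, and none otherwise. In the first case the number of non-empty sets drops by one, so this case occurs at most $n-1$ times. ∎

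**Example 2.2.** For four unit vectors forming a tight frame for $\mathbb R^3$, the algorithm gives
$$
y_1=x_1,\qquad y_2=\tfrac13x_1+\tfrac{2\sqrt2}3x_2,\qquad t=\tfrac23x_2-\tfrac{\sqrt2}3x_1,\qquad y_{3},y_4=\sqrt{\tfrac23}\,x_3\pm\tfrac1{\sqrt2}\,t .
$$
This uses four additions, because the intermediate result $t$ serves two measurements. Evaluating the same four inner products separately would use five.

## 3 From Sparsity to Additive Complexity

### 3.1 Linear Circuits

We use the standard model of algebraic complexity theory [3, Chapter 13].

**Definition 3.1.** A *linear circuit* with $n$ inputs and $A$ gates is a sequence of linear forms $f_1,\dots,f_{n+A}$ on $\mathbb F^n$, with $f_i(x)=x_i$ for $i\le n$, together with representations
$$
f_{n+k}=\alpha_kf_{u_k}+\alpha'_kf_{u'_k},\qquad \alpha_k,\alpha_k'\in\mathbb F,\quad u_k,u_k'<n+k,\quad k=1,\dots,A. \tag{1}
$$
The indices $1,\dots,n+A$ are its *nodes*, and the first $n$ nodes are its *inputs*. The circuit *computes* $T\in\mathbb F^{N\times n}$ if for each $j$ there are a node $o(j)$ and a scalar $c_j$ with $(Tx)_j=c_jf_{o(j)}(x)$ for all $x$.

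### 3.2 Complexity Measure

**Definition 3.2.** The *additive complexity* $L(T)$ is the least number of gates of a linear circuit computing $T$.

Thus multiplications by constants are free, and each addition in $\mathbb F$ counts once. Lower bounds on $L(T)$ remain valid when multiplications are charged. Conversely, one coefficient of each gate can be absorbed into the later uses of its result. A circuit with $A$ gates can therefore be run with at most $A+N$ multiplications.

If $T$ has no zero row, then evaluating the rows separately shows that
$$
\#\{\text{non-zero entries of }T\}\ \ge\ N+L(T). \tag{2}
$$
Hence every lower bound on additive complexity is also a lower bound on sparsity.

### 3.3 Notion of Optimality

For an admissible pair, let $\mathcal F(\lambda,a)$ be the class of frames for $\mathbb F^n$ with $S=\operatorname{diag}(\lambda)$ and $\|\varphi_j\|^2=a_j$. We identify a frame with its analysis matrix. A frame is *optimally fast* if it minimizes $L(T)$ in this class.

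The requirement that $S$ be diagonal cannot be replaced by a requirement on its eigenvalues alone. The same applies to the sparsity bound of [7], whose proof uses diagonality. Indeed, the unit norm frame
$$
e_1,\ e_1,\ e_2,\ e_2,\ e_2,\ (e_1+e_2)/\sqrt2
$$
has eigenvalues $3\pm1/\sqrt2$. It needs one addition and has seven non-zero entries, whereas the diagonal case requires two additions and eight entries.

## 4 An Optimality Result for All Linear Algorithms

### 4.1 Block Numbers

For a matrix $T$ with $n$ columns, join two indices in $\{1,\dots,n\}$ whenever some row of $T$ is non-zero at both. We call the components of this graph the *blocks* of $T$, and denote their number by $b(T)$. For frames without zero vectors, $b(T)$ is the order of the block decomposition of [7].

**Definition 4.1.** The *block number* $\mu(\lambda,a)$ of an admissible pair is the largest $m$ for which there are partitions
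$$
\{1,\dots,n\}=I_1\cup\dots\cup I_m,\qquad\{1,\dots,N\}=J_1\cup\dots\cup J_m
$$
into non-empty sets such that every pair $(\lambda|_{I_s},a|_{J_s})$ is admissible.

For unit norms, the condition says that each sum $\sum_{i\in I_s}\lambda_i$ is an integer of size at least $|I_s|$. If all eigenvalues are at least one, only integrality remains, and $\mu$ is the maximal block number of [7].

**Proposition 4.2.** *Every $T\in\mathcal F(\lambda,a)$ satisfies $b(T)\le\mu(\lambda,a)$.*

*Proof.* Let $I$ be a block, and let $J$ index the frame vectors supported in $I$. These vectors form a frame for $\mathbb F^I$ with frame operator $\operatorname{diag}(\lambda|_I)$. Hence $(\lambda|_I,a|_J)$ is admissible. Since no frame vector is zero, the sets $J$ partition $\{1,\dots,N\}$. ∎

### 4.2 Conservation Laws of a Linear Circuit

In this subsection $T\in\mathbb F^{N\times n}$ is arbitrary. We put $S=T^*T$, and let $E$ be the matrix obtained from $S$ by setting its diagonal to zero. Fix a circuit with $A$ gates that computes $T$.

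The *graph* $G$ of the circuit is the bipartite multigraph whose vertices are the $n+A$ nodes and the $A$ gates. Gate $k$ has three edges. They lead to the nodes $u_k$, $u'_k$ and $n+k$, and carry the coefficients $\alpha_k$, $\alpha_k'$ and $-1$. For an edge $\ell$, we write $k(\ell)$ for its gate, $v(\ell)$ for its node and $h_\ell$ for its coefficient. The notation $\ell\ni w$ means that $\ell$ is incident to the vertex $w$.

Following operands backwards shows that every component of $G$ contains an input. If $G$ has $\kappa$ components, then the number of edges outside a spanning forest is
$$
3A-(n+2A-\kappa)=A-n+\kappa. \tag{3}
$$

Each node $v$ carries the linear form $f_v$. We now attach a linear form $g_k$ to each gate as well. These are the signals of the transposed circuit, and the next lemma is a local form of Tellegen's theorem [15]. The quantities $P_\ell$ and $Q_\ell$ play the roles of power and reactive power in an electrical network.

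**Lemma 4.3.** *There are linear forms $g_1,\dots,g_A$ on $\mathbb F^n$ with the following property. For $x,z\in\mathbb F^n$, put*
$$
P_\ell(x,z)=h_\ell\,f_{v(\ell)}(x)\,\overline{g_{k(\ell)}(z)},\qquad Q_\ell(x,z)=P_\ell(x,z)-\overline{P_\ell(z,x)} .
$$
*Then $\sum_{\ell\ni k}P_\ell(x,z)=0$ at every gate $k$, and at every node $v$ we have*
$$
\sum_{\ell\ni v}P_\ell(x,z)=\sum_{j:\,o(j)=v}(Tx)_j\overline{(Tz)_j}\;-\;x_v\overline{(Sz)_v}, \tag{4}
$$
*where the last term is present only if $v$ is an input. Moreover, the sum of $Q_\ell(x,z)$ over the edges at a vertex is zero unless the vertex is an input. At the input $i$ it equals*
$$
d_i(x,z)=(Ex)_i\,\overline{z_i}-x_i\,\overline{(Ez)_i}. \tag{5}
$$

*Proof.* Consider the $A$ functionals $H_k(y)=\sum_{\ell\ni k}h_\ell y_{v(\ell)}$ on $\mathbb F^{n+A}$. They are linearly independent, because the highest index occurring in $H_k$ is $n+k$. By (1), their common kernel consists of the vectors $(f_v(x))_v$ with $x\in\mathbb F^n$. On such a vector, the functional
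$$
\Lambda_z(y)=\sum_{j=1}^Nc_j\,y_{o(j)}\overline{(Tz)_j}-\sum_{i=1}^ny_i\overline{(Sz)_i}
$$
takes the value $\langle Tx,Tz\rangle-\langle x,Sz\rangle=0$. Hence $\Lambda_z=\sum_k\overline{g_k(z)}H_k$ with unique scalars $g_k(z)$. By uniqueness, they depend linearly on $z$.

Comparing the coefficients of $y_v$ and multiplying by $f_v(x)$ gives (4). The identity at the gates is (1).

For the last assertion, exchange $x$ and $z$ in these identities, conjugate, and subtract. The output terms cancel. So does the contribution of the diagonal of $S$, which is real. ∎

Note that
$$
Q_\ell(x,z)=h_\ell f_{v(\ell)}(x)\overline{g_{k(\ell)}(z)}-\overline{h_\ell f_{v(\ell)}(z)}\,g_{k(\ell)}(x)
$$
is $\mathbb F$-linear in $x$. Given $x$ and $z$, define the *ratios*
$$
r_v=\left|\frac{f_v(x)}{f_v(z)}\right|,\qquad r_k=\left|\frac{g_k(x)}{g_k(z)}\right|
$$
at all nodes and gates where the denominator is non-zero. If $P_\ell(z,z)\ne0$, then the ratios at both ends of $\ell$ are defined, and the triangle inequality gives
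$$
|Q_\ell(x,z)|\ \ge\ |P_\ell(z,z)|\cdot|r_{v(\ell)}-r_{k(\ell)}|. \tag{6}
$$

Some of the forms $g_k$ may vanish, and (6) says nothing at those gates. We show next that edges carrying little power cannot hold the matrix together. Give each edge the *weight* $|h_\ell|\,\|f_{v(\ell)}\|\,\|g_{k(\ell)}\|$. For $\eta\ge0$, let $G_\eta$ be the subgraph of $G$ that keeps all vertices and the edges of weight greater than $\eta$. Let $m_\eta$ be the number of components of $G_\eta$ containing an input. Clearly $\kappa\le m_\eta$.

**Lemma 4.4.** *Let $T'$ be obtained from $T$ by setting $T_{ji}$ to zero whenever $i$ and $o(j)$ lie in different components of $G_\eta$. Then*
$$
b(T')\ge m_\eta\qquad\text{and}\qquad\|T-T'\|_F^2\le3A\eta .
$$

*Proof.* Each row of $T'$ is supported on the inputs of one component. This gives the first inequality.

Fix an input $i$, and let $W$ be the set of vertices outside its component. Take $x=z=e_i$. Add the identities (4) for the nodes in $W$, and subtract the identities for the gates in $W$. Edges with both ends in $W$ cancel, and the input terms vanish because $i\notin W$. Every edge leaving $W$ lies outside $G_\eta$. Therefore
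$$
\sum_{j:\,o(j)\in W}|T_{ji}|^2\le\sum_{\ell\notin G_\eta}|h_\ell|\,|f_{v(\ell)}(e_i)|\,|g_{k(\ell)}(e_i)| .
$$
Now sum over $i$. The left side becomes $\|T-T'\|_F^2$. By the Cauchy–Schwarz inequality, each of the at most $3A$ edges on the right contributes at most its weight, which is at most $\eta$. ∎

### 4.3 The Lower Bound

**Theorem 4.5.** *If $T\in\mathbb F^{N\times n}$ has orthogonal columns, then*
$$
L(T)\ge2\,(n-b(T)).
$$

*Proof.* Take a circuit with $A$ gates computing $T$. Lemma 4.4 with $\eta=0$ gives $T'=T$, so $\kappa\le m_0\le b(T)$. Fix a spanning forest of $G$. Fix also a vector $z$ at which none of the non-zero forms among the $f_v$ and $g_k$ vanishes. Then $P_\ell(z,z)\neq0$ on all edges of $G_0$.

We impose the following linear conditions on $x\in\mathbb F^n$:

- $Q_\ell(x,z)=0$ for every edge $\ell$ outside the forest;
- $x_i=0$ for one input $i$ in each component of $G_0$ that contains an input.

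By (3), these are $A-n+\kappa+m_0$ conditions. We claim that they force $x=0$.

Since $E=0$, Lemma 4.3 shows that the numbers $Q_\ell(x,z)$ sum to zero at every vertex. They are supported on a forest, so removing leaves one at a time shows that all of them vanish. By (6), the ratios at the two ends of every edge of $G_0$ agree. Thus the zero at the chosen input spreads to all inputs of its component, and $x=0$.

There must therefore be at least $n$ conditions. Hence $n\le A-n+2b(T)$. ∎

The theorem also rules out savings by non-linear operations. Consider a straight-line program whose instructions are constants or functions of one or two earlier results. Suppose that it computes $Tx$ on an open set, and that at some point of this set all its instructions are differentiable over $\mathbb F$. Differentiating at that point gives a linear circuit for $T$ with one gate for each binary instruction. So if $T$ has orthogonal columns, the program has at least $2(n-b(T))$ binary instructions.

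### 4.4 Main Result

**Theorem 4.6.** *Let $(\lambda,a)$ be admissible, and let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. Then*
$$
\min_{T\in\mathcal F(\lambda,a)}L(T)=2\,\bigl(n-\mu(\lambda,a)\bigr).
$$
*The minimum is attained by the real frame obtained by running the rotation algorithm on each part of an optimal partition in Definition 4.1.*

*Proof.* Write $\mu=\mu(\lambda,a)$. Every $T\in\mathcal F(\lambda,a)$ has orthogonal columns. Theorem 4.5 and Proposition 4.2 give $L(T)\ge2(n-\mu)$. By Proposition 2.1, the frame described in the statement belongs to $\mathcal F(\lambda,a)$ and needs at most $\sum_s2(|I_s|-1)=2(n-\mu)$ additions. ∎

Together with (2), this recovers the sparsity bound $N+2(n-\mu)$ of [7]. It also shows that the optimally sparse Spectral Tetris frames of [7] are optimally fast. For general admissible data, the frames of Theorem 4.6 may have many more non-zero entries, but they can still be applied with at most $N+2(n-\mu)$ multiplications.

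The cost of synthesis follows as well. The transposition theorem [13] states that $L(T^{\mathsf T})=L(T)+N-n$ for every $N\times n$ matrix without zero rows or columns. Complex conjugation does not change $L$, so
$$
\min_{T\in\mathcal F(\lambda,a)}L(T^*)=N+n-2\mu(\lambda,a).
$$

Equality in Theorem 4.5 is not confined to the rotation algorithm. Let $n\ge4$, and let $v\in\mathbb R^n$ have non-zero entries, with $v_n=1$ and $\|v\|^2=2$. The reflection $I-vv^{\mathsf T}$ is computed with $2n-2$ additions by
$$
s=\sum_{i<n}v_ix_i,\qquad t=s+x_n,\qquad y_n=-s,\qquad y_i=x_i-v_it\quad(i<n).
$$
This is essentially the adaptor with a reflection-free port from wave digital filtering [11]. The matrix has only one zero entry, whereas the first vector produced by the rotation algorithm has at most two non-zero entries.

### 4.5 Special Case: Unit Norm Tight Frames

If all norms are one and all eigenvalues are $N/n$, then the size of every set $I_s$ must be a multiple of $n/\gcd(N,n)$, and this size is possible. Hence $\mu=\gcd(N,n)$.

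**Corollary 4.7.** *For all $N\ge n\ge1$, the least number of additions needed to apply a unit norm tight frame of $N$ vectors in $\mathbb F^n$ is $2(n-\gcd(N,n))$.*

## 5 Optimality under Perturbations

A circuit may contain very large coefficients, so a lower bound for exact computation does not automatically extend to approximations. Our proof does extend, because it depends on the circuit only through the conservation laws and the edge weights.

### 5.1 A Stability Theorem

**Theorem 5.1.** *Let $T\in\mathbb F^{N\times n}$, let $E$ be the off-diagonal part of $T^*T$, and let $0<\delta\le1$. There is a matrix $T'$, obtained by setting some entries of $T$ to zero, such that $\|T-T'\|_F^2\le6\delta n$ and*
$$
L(T)\ \ge\ 2\,(n-b(T'))-30\,\delta n-6\,\delta^{-10}\|E\|_F^2 .
$$

*Proof.* If $L(T)\ge2n$, take $T'=T$. Otherwise fix a circuit with $A=L(T)<2n$ gates. Its graph has fewer than $5n$ vertices. Lemma 4.4 with $\eta=\delta$ gives a matrix $T'$ with $\|T-T'\|_F^2\le6\delta n$ and $m:=m_\delta\le b(T')$.

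Choose a spanning forest $F_0$ of $G_\delta$, and extend it to a spanning forest $F$ of $G$. Choose a root in each tree of $F$. As in Theorem 4.5, we will find a short list of linear conditions that force $x=0$.

*Step 1: The choice of $z$.* Let $z$ be uniformly distributed in $[-1,1]^n$. Ball's theorem [2] states that every hyperplane section of a cube of side length one has volume at most $\sqrt2$. Consequently, a real linear form of norm one, evaluated at $z$, has density at most $1/\sqrt2$. For any non-zero form $f$, either its real or its imaginary part has norm at least $\|f\|/\sqrt2$. It follows that
$$
\mathbb P\bigl(|f(z)|\le\delta\|f\|\bigr)\le2\delta .
$$

Call an edge $\ell$ of $F_0$ *good* if $|P_\ell(z,z)|\ge\delta^3$, and *bad* otherwise. Its weight exceeds $\delta$, so it is bad with probability at most $4\delta$.

Call an input $i$ *bad* if $|(Ez)_i|\ge\delta^5/2$. The expectation of $\|Ez\|^2$ is $\|E\|_F^2/3$, so the expected number of bad inputs is at most $\frac43\delta^{-10}\|E\|_F^2$. We can therefore fix $z$ such that
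$$
\#\{\text{bad edges}\}+\#\{\text{bad inputs}\}\le20\,\delta n+2\,\delta^{-10}\|E\|_F^2. \tag{7}
$$

*Step 2: Cutting the forest into small pieces.* Repeatedly choose a deepest vertex of $F$ that has at least $1/\delta$ remaining descendants, counting itself. Call it an *anchor*, and remove it together with these descendants. This produces at most $5\delta n$ anchors. If we delete only the anchors from the original forest $F$, every remaining component has fewer than $1/\delta$ vertices. We call these components *pieces*.

*Step 3: The conditions.* Recall that every vertex carries a linear form, either $f_v$ or $g_k$. We require the following of $x$.

1. $Q_\ell(x,z)=0$ for every edge outside $F$.
2. The form of each anchor vanishes at $x$, and $Q_\ell(x,z)=0$ on the edge to its parent, if it has one.
3. Consider the forest with all vertices and only the good edges. In each of its components that contains an input, the form of the top vertex (the one nearest the root) vanishes at $x$.
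4. $x_i=0$ for every bad input.
5. $x$ is orthogonal to all eigenvectors of the Hermitian matrix $E$ whose eigenvalues have modulus at least $\delta^5/2$.

By (3), item 1 consists of at most $A-n+m$ conditions. Item 2 consists of at most $10\delta n$. Deleting a bad edge from $F_0$ creates one new component, so item 3 consists of at most $m+\#\{\text{bad edges}\}$. Item 5 consists of at most $4\delta^{-10}\|E\|_F^2$. By (7), the total number of conditions is at most
$$
A-n+2m+30\,\delta n+6\,\delta^{-10}\|E\|_F^2. \tag{8}
$$

*Step 4: The conditions force $x=0$.* Write $d_i=d_i(x,z)$ as in (5). For a piece $\Pi$, let $D_\Pi$ be the sum of $|d_i|$ over the inputs in $\Pi$.

Let $w\in\Pi$ have a parent, and let $\ell$ be the edge to that parent. By items 1 and 2, every other edge at $w$ on which $Q$ is non-zero leads to a child of $w$ in $\Pi$. Applying Lemma 4.3 from the leaves of $\Pi$ upwards, we find that $|Q_\ell(x,z)|$ is at most the sum of $|d_i|$ over the inputs of $\Pi$ at or below $w$. In particular,
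$$
|Q_\ell(x,z)|\le D_\Pi .
$$
If $\ell$ is good, then (6) shows that the ratios at its two ends differ by at most $\delta^{-3}D_\Pi$.

Now let $i$ be an input in $\Pi$. Walk upwards from $i$ until reaching either an anchor or the top vertex of the good component of $i$. This walk uses fewer than $1/\delta$ edges, each of which is good and joins a vertex of $\Pi$ to its parent. By items 2 and 3, the form at its endpoint vanishes at $x$. If the walk has no edges, then $x_i=0$. Otherwise all ratios along it are defined, the last one is zero, and $|x_i|\le r_i$ because $|z_i|\le1$. In both cases,
$$
|x_i|\le\delta^{-4}D_\Pi .
$$
Summing over the inputs in $\Pi$ and using the Cauchy–Schwarz inequality gives
$$
\sum_{i\in\Pi}|x_i|^2\le\delta^{-9}D_\Pi^2\le\delta^{-10}\sum_{i\in\Pi}|d_i|^2 .
$$
Inputs that are anchors satisfy $x_i=0$. Hence $\|x\|\le\delta^{-5}\|d\|$.

On the other hand, if $x\ne0$, then (5) and items 4 and 5 give
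$$
\|d\|\le\|Ex\|+\Bigl(\sum_i|x_i|^2|(Ez)_i|^2\Bigr)^{1/2}<\delta^5\|x\| .
$$
This contradiction shows that $x=0$. So the number (8) is at least $n$, and the theorem follows from $m\le b(T')$. ∎

As a first consequence, Theorem 4.6 survives small errors in the data.

**Corollary 5.2.** *For every admissible $(\lambda,a)$ there is $\varepsilon>0$ such that $L(T)\ge2(n-\mu(\lambda,a))$ for every frame with $\|S-\operatorname{diag}(\lambda)\|_F\le\varepsilon$ and $\max_j\bigl|\|\varphi_j\|^2-a_j\bigr|\le\varepsilon$.*

*Proof.* Otherwise, by compactness, there are matrices $T_t$ violating the bound and converging to some $T\in\mathcal F(\lambda,a)$. Fix $\delta$ such that $30\delta n<1/2$ and every non-zero entry of $T$ has modulus greater than $\sqrt{6\delta n}$.

For large $t$, the matrix $T_t'$ from Theorem 5.1 is non-zero wherever $T$ is. Hence $b(T_t')\le b(T)\le\mu(\lambda,a)$. The off-diagonal part of $T_t^*T_t$ tends to zero, so eventually $L(T_t)>2(n-\mu(\lambda,a))-1$. Since $L(T_t)$ is an integer, this is a contradiction. ∎

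### 5.2 Special Case: Nearly Tight Frames

For $N\ge n$ and $0<\varepsilon\le1$, let $L_\varepsilon(n,N)$ be the least value of $L(T)$ over all sequences of $N$ vectors in $\mathbb F^n$ satisfying
$$
\Bigl\|\frac nNS-I\Bigr\|_F\le\varepsilon\sqrt n,\qquad\sum_{j=1}^N\bigl|\|\varphi_j\|^2-1\bigr|\le\varepsilon N. \tag{9}
$$
These conditions control the errors only on average. They hold in particular if the frame bounds and the squared norms are correct up to relative error $\varepsilon$.

**Corollary 5.3.** *Let $q\geq1$ be an integer and $0<\gamma\le1$. Suppose that $\operatorname{dist}(lN/n,\mathbb Z)\ge\gamma$ for all integers $1\le l<q$. Then*
$$
L_\varepsilon(n,N)\ \ge\ 2n\Bigl(1-\frac1q\Bigr)-\frac{64\,\varepsilon^{1/6}N}{\gamma}.
$$
*In particular, $L_\varepsilon(n,N)=2(n-\gcd(N,n))$ whenever $\varepsilon<(64Nn)^{-6}$.*

*Proof.* Let $T$ satisfy (9). Apply Theorem 5.1 to $U=\sqrt{n/N}\,T$ with $\delta=\varepsilon^{1/6}$. Here $\delta^{-10}\|E\|_F^2\le\delta^2n\le\delta n$, so
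$$
L(T)\ge2(n-b(U'))-36\,\delta n .
$$

Let $I_s$ be the blocks of $U'$, and let $J_s$ be the corresponding sets of rows, with zero rows assigned arbitrarily. Let $M_s$ be the squared Frobenius norm of the $s$-th block of $U'$. Let $C_s$ be the total squared norm of the columns of $U$ in $I_s$, and $R_s$ that of the rows of $U$ in $J_s$. Then
$$
\sum_s|C_s-M_s|=\sum_s|R_s-M_s|=\|U-U'\|_F^2\le6\delta n .
$$
By (9),
$$
\sum_s\bigl|C_s-|I_s|\bigr|\le\varepsilon n,\qquad\sum_s\Bigl|R_s-\frac nN|J_s|\Bigr|\le\varepsilon n .
$$
Adding these estimates and multiplying by $N/n$ gives
$$
\sum_s\Bigl|\frac Nn|I_s|-|J_s|\Bigr|\le14\,\delta N .
$$
A block with $|I_s|<q$ contributes at least $\gamma$ to this sum, and there are at most $n/q$ other blocks. Thus $b(U')\le n/q+14\delta N/\gamma$. Since $n\le N/\gamma$, the first assertion follows.

For the second, take $q=n/\gcd(N,n)$ and $\gamma=1/q$. The error term is then less than one, and Corollary 4.7 gives the matching upper bound. ∎

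Because Theorem 5.1 is dimension-free, we may let the dimension grow first and the error shrink afterwards.

**Corollary 5.4.** *Fix $\rho\ge1$. As $\varepsilon\to0$, both*
$$
\liminf_{n\to\infty}\frac{L_\varepsilon(n,\lceil\rho n\rceil)}n\qquad\text{and}\qquad\limsup_{n\to\infty}\frac{L_\varepsilon(n,\lceil\rho n\rceil)}n
$$
*converge to $2-2/q$ if $\rho=p/q$ in lowest terms, and to $2$ if $\rho$ is irrational.*

*Proof.* If $\rho=p/q$, then Corollary 5.3 applies for large $n$ with $\gamma=1/(2q)$. If $\rho$ is irrational, it applies for every fixed $q$ and all large $n$, with some $\gamma>0$ depending only on $\rho$ and $q$. This gives the lower bounds.

The upper bound $2$ follows from Corollary 4.7. If $\rho=p/q$, write $n=tq+n'$ with $q\le n'<2q$. Take the direct sum of $t$ optimally fast unit norm tight frames of $p$ vectors in $\mathbb F^q$ and one of $\lceil\rho n'\rceil$ vectors in $\mathbb F^{n'}$. This frame has $\lceil\rho n\rceil$ vectors and needs at most $2(n-t-1)$ additions. The Frobenius norm in (9) stays bounded as $n\to\infty$, so (9) holds for large $n$. ∎

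## 6 Conclusions and Discussion

We determined the least number of additions needed to apply a frame with prescribed norms and prescribed diagonal frame operator. The term $2(n-\mu)$, which first arose in [7] from counting non-zero entries, is the exact cost among all linear algorithms. It remains so for small eigenvalues, for unequal norms, over the complex numbers, and under small perturbations. Several questions remain.

- *Multiplications.* Our optimally fast frames need at most $N+2(n-\mu)$ multiplications. We have not determined the least number that is compatible with $2(n-\mu)$ additions.
- *Non-diagonal frame operators.* If only the eigenvalues and norms are prescribed, the example in Section 3.3 shows that fewer additions may suffice. We do not know the minimum in this case.
- *The cases of equality.* Chains of rotations and the reflections of Section 4.4 both attain the bound of Theorem 4.5. It would be interesting to describe all matrices that do.
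- *Sharp error rates.* The exponents in Section 5 have not been optimized. The exact trade-off between accuracy and additions should depend on how well the redundancy can be approximated by fractions.
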